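# On the Failure of Linear Polar Codes over Almost All Binary-Input Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary-input discrete memoryless channel (BIDMC) $W$ that is not symmetric, Arikan's coding theorem bounds the error probability only on average over the values of the frozen bits. These bits are usually set to zero, which makes the polar code linear. We prove that, for almost every BIDMC with a given finite output alphabet, this choice fails in two ways as the length $N$ grows. First, with Arikan's information set of any fixed rate $0<R<I(W)$, the block error probability of successive cancellation decoding tends to 1. Second, if the information bits are placed on synthetic channels with polynomially small Bhattacharyya parameters and the gap to $I(W)$ is polynomially small, then the block error probability tends to 1 even under maximum likelihood decoding. We also prove that, among channels with two outputs and $0<I(W)<1$, only the binary symmetric channels allow an arbitrary frozen vector in Arikan's theorem.

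**Keywords:** BIDMC; Polar code; Arikan transformation; frozen vector; asymmetric channel; scaling exponent

## 1 Introduction

A polar code of length $N=2^k$ over a BIDMC $W$ sends information on the reliable synthetic channels and fixes the inputs of the others. Arikan [1] proved that such codes achieve the symmetric capacity $I(W)$ under successive cancellation (SC) decoding. The error probability can be made smaller than $2^{-N^\beta}$ for any $\beta<1/2$ [2], even when the gap to $I(W)$ is polynomially small in $N$ [5], [9].

When $W$ is symmetric, these results hold for every frozen vector. For other channels they hold on average over the frozen vectors. Arikan left the choice unspecified, partly because "it appears that the code performance is relatively insensitive to that choice" [1, Section I-C]. Later schemes for asymmetric channels also draw the frozen bits at random or invoke the existence of a good vector [6], [10]. Such a vector can be found by repeated sampling [4], and the shaping bits of these schemes can be chosen deterministically [3]. For LDPC ensembles of large check degree, linear codes behave like their random cosets on asymmetric channels [13].

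Jiao, Cheng, Tang and Xu [7] computed the likelihood ratio profiles (LRPs) of Arikan transformations without assuming symmetry. They decomposed synthetic channels into random switching channels (RSCs), and showed that a run of equal transformations of a symmetric channel creates few distinct likelihood ratios. They also suggested taking the frozen values from a pseudo-random sequence. We use their viewpoint to find what happens when zeros are used instead.

The zeros force every block of about $\log N$ consecutive code bits to have even weight. A certain synthetic channel is an RSC whose switch is the parity of such a block, so a linear code always selects the same sub-channel. For almost every $W$, this sub-channel loses more than $N^{-\varepsilon}$ of capacity, where $\varepsilon>0$ can be made arbitrarily small. This exceeds the margin left by polarization.

We draw two consequences for a class of finite-output channels that we call generic. The class has full measure and contains every Z-channel with rational crossover probability in $(0,1)$.

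- Linear polar codes built on reliable synthetic channels have no finite scaling exponent, whatever the decoder (Theorem 1).
- With Arikan's information set, SC decoding of the linear code fails at every fixed rate $0<R<I(W)$ (Theorem 2).

For two-output channels we also obtain the converse of Arikan's theorem on arbitrary frozen vectors (Theorem 3). All these results are asymptotic.

Section 2 collects the facts we need on BIDMCs and polar codes. Section 3 computes the effect of parity checks on a synthetic channel. Section 4 proves the three theorems, and Section 5 concludes the paper.

## 2 Asymmetric BIDMCs and Their Polar Codes

### 2.1 Log-Likelihood Ratios

All output alphabets are finite, and the underlying channel satisfies $0<I(W)<1$. For a binary word $\alpha$, let $W_\alpha$ be the Arikan transformation denoted by $A_\alpha(W)$ in [7]. The first letter is applied first, with 0 for the minus and 1 for the plus transformation.

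For a uniform input $x$ and the output $y$, put
$$L=\ln\frac{W(y|0)}{W(y|1)},\qquad D=\tanh\frac L2,\qquad \Lambda=(-1)^xL\in(-\infty,\infty].$$
We call $\Lambda$ the *signed ratio* of $W$. The law of $D$ is the LRP up to an affine change of variable, and $\mathbf ED=0$. Let $H(W)=1-I(W)$ and $\chi(W)=\mathbf ED^2$, and let $Z(W)$ be the Bhattacharyya parameter. The following facts are standard (cf. [1], [11]):
$$\Pr(\Lambda=-\lambda)=e^{-\lambda}\Pr(\Lambda=\lambda),\quad Z=\mathbf Ee^{-\Lambda/2}=\mathbf E\operatorname{sech}\tfrac\Lambda2,\quad H=\mathbf E\log_2(1+e^{-\Lambda}),\tag{1}$$
$$H\le Z,\qquad I\le\chi,\qquad 1-Z\le\chi\le1-Z^2,\tag{2}$$
$$I(W_0)+I(W_1)=2I,\quad \chi(W_0)=\chi^2,\quad Z(W_1)=Z^2,\quad Z\le Z(W_0)\le2Z-Z^2.\tag{3}$$
Thus one transformation at most doubles each of $Z$ and $1-Z$. If $\alpha$ has $i_0$ zeros and $i_1$ ones, then
$$1-Z(W_\alpha)\ge(1-Z(W))^{2^{i_0}},\qquad Z(W_\alpha)\ge Z(W)^{2^{i_1}}.\tag{4}$$

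Define $\lambda\boxplus\lambda'$ by $\tanh\frac{\lambda\boxplus\lambda'}2=\tanh\frac\lambda2\tanh\frac{\lambda'}2$. The signed ratios of $W_0$ and $W_1$ are distributed as $\Lambda\boxplus\Lambda'$ and $\Lambda+\Lambda'$, where $\Lambda'$ is an independent copy of $\Lambda$. The operation $\boxplus$ is associative and 1-Lipschitz in each finite argument. From $e^{-(\lambda\boxplus\lambda')}=(e^{-\lambda}+e^{-\lambda'})/(1+e^{-\lambda-\lambda'})$ we get
$$|\lambda\boxplus\lambda'|\le|\lambda|,\qquad e^{-(\lambda\boxplus\lambda')}\le e^{-\lambda}+e^{-\lambda'},\qquad|(\lambda\boxplus\lambda')-\lambda|\le e^{|\lambda|-\lambda'},\tag{5}$$
where $\lambda$ is finite in the last inequality.

**Lemma 1.** *For $0<g\le1/2$ there is an integer $\ell=O(\log(1/g))$, with an absolute implied constant, such that the following holds for every BIDMC $P$. A fraction at least $I(P)-g/4$ of the words $\tau\in\{0,1\}^\ell$ satisfy $Z(P_\tau)\le2^{-1/g}$.*

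*Proof.* The parameters involved depend only on the law of the signed ratio, so we may assume that $P$ is symmetric. By [9, Theorem 2 and (34)], a fraction at least $I(P)-O(2^{-2l/5})$ of the words of length $2l$ have $Z\le2^{-2l}$, with an absolute implied constant.

As in [2], append $l$ more letters. A zero lowers $-\log_2Z$ by at most 1, and a one doubles it. All but a fraction $e^{-l/8}$ of the extensions have at least $l/4$ ones, and these give $-\log_2Z\ge l2^{l/4}$. Take $l$ to be a large multiple of $\log(1/g)$. ∎

### 2.2 Generic BIDMCs

For the channel $W_{0^a}$, the variable $D$ is a product of $2^a$ independent copies of that of $W$. We call $W$ *generic* if, for every $a\ge0$, the distinct finite values of $L$ for $W_{0^a}$ are linearly independent over $\mathbb Q$.

**Lemma 2.** *For every output alphabet $\mathcal Y$ with $|\mathcal Y|\ge2$, Lebesgue almost every transition matrix is generic. Every Z-channel with rational crossover probability in $(0,1)$ is generic.*

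*Proof.* The values in question are $2\operatorname{artanh}\mu$, where $\mu$ runs over the monomials of degree $2^a$ in the numbers $D(y)$. A nontrivial rational combination of them is a nonzero analytic function on $(-1,1)^{\mathcal Y}$, as its Taylor terms of lowest order show. The vector $(D(y))_y$ is an analytic function of a positive transition matrix. Its range contains every vector with entries of both signs. Hence each of the countably many relations holds only on a null set of matrices.

For a rational Z-channel, $D$ takes the values $-1$ and $u/v$, with coprime integers $v>u>0$. Up to sign, the values in question are the logarithms of $(v^i+u^i)/(v^i-u^i)$ for $1\le i\le2^a$. By Zsigmondy's theorem [14], for $i\ge2$ some prime divides $v^{2i}-u^{2i}$ and no $v^l-u^l$ with $1\le l<2i$, unless $(v,u,i)=(2,1,3)$. This prime occurs in the $i$-th fraction and in no earlier one. In the exceptional case the prime 7 has this property. Since the first fraction is not 1, the fractions are multiplicatively independent. ∎

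### 2.3 Frozen Bits of Polar Codes

Index the positions by $p\in\{0,1\}^k$ and put $p^\alpha=\prod_{i:\alpha_i=0}p_i$. Up to the order of the positions, the polar encoder is
$$x(p)=\sum_{\alpha\in\{0,1\}^k}u_\alpha p^\alpha .$$
The bits $u_\alpha$ with $\alpha$ in the information set $\mathcal A$ are independent and uniform. The other bits form the frozen vector. *Arikan's set of rate $R$* consists of $\lfloor RN\rfloor$ indices with the smallest values of $Z(W_\alpha)$.

An *$m$-block* is the set of $2^m$ positions whose last $k-m$ coordinates equal a given $q$. On this block the codeword is the encoding of the bits $u_\gamma(q)=\sum_\sigma u_{\gamma\sigma}q^\sigma$, $\gamma\in\{0,1\}^m$. In particular, $u_{0^m}(q)$ is the parity of the block.

Let $\Lambda_\gamma(q)$ be the signed ratio of $W_\gamma$ evaluated on this block, using the true values of the lexicographically earlier bits. For every codeword and output,
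$$\Lambda_{\gamma0}(q)=\Lambda_\gamma(0,q)\boxplus\Lambda_\gamma(1,q),\qquad\Lambda_{\gamma1}(q)=\Lambda_\gamma(0,q)+\Lambda_\gamma(1,q).\tag{6}$$
As in [1], the SC decoder resolves ties in favor of 0. It succeeds if and only if each $\alpha\in\mathcal A$ has either $\Lambda_\alpha>0$, or $\Lambda_\alpha=0$ and $u_\alpha=0$.

From now on $k$ is large, and $j$ is the integer with
$$2k\le2^j\log_2(1/\chi(W))<4k.$$
By (2) and (3), every index $\alpha$ that starts with $0^j$ has
$$1-Z(W_\alpha)\le N\chi(W)^{2^j}\le1/N.$$
These are the first $O(N/\log N)$ indices, and they are frozen in all the codes considered below. We call a frozen vector *even* if it vanishes on them. Every $j$-block of every codeword then has even weight. The zero vector is even.

By (4), for every $\varepsilon>0$ there is a constant integer $b\ge1$ such that
$$1-Z(W_\gamma)\ge N^{-\varepsilon}\quad\text{for every word }\gamma\text{ with at most }j-b+1\text{ zeros.}\tag{7}$$
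Let $K$ be the span of the monomials $p^\gamma$, where $\gamma\in\{0,1\}^j$ has at most $j-b$ zeros. This is the Reed–Muller code $\mathrm{RM}(j-b,j)$. It lies in the set $\mathcal E$ of words of even weight and length $2^j$. The cosets of $K$ in $\mathcal E$ will be called *even cosets*.

## 3 Arikan Transformations over Blocks of Even Weight

Fix an integer $a\ge1$ and put
$$M=2^a,\qquad V=W_{0^a},\qquad z=Z(V)\in(0,1),\qquad n=2^{j-a},\qquad\pi=0^a1^{j-a}.$$
Then $n=\Theta(k)$. Since $z\to1$ as $a\to\infty$, for every $\varepsilon>0$ all sufficiently large $a$ satisfy
$$z^n\ge N^{-\varepsilon}.\tag{8}$$
Unless stated otherwise, asymptotic notation refers to $k\to\infty$ with $W$, $a$ and $b$ fixed. All estimates are uniform in the information set and the frozen vector.

### 3.1 Loss of Capacity Caused by One Parity Check

The parity $u_{0^j}$ is part of the output of $W_\pi$ and is independent of its input. Hence $W_\pi=\frac12U+\frac12U'$ is an RSC in the sense of [7], where $U$ corresponds to parity 0. The signed ratio of $U$ is $\Lambda_\pi$ for a $j$-block that is uniform on $\mathcal E$. Put
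$$\eta=I(W_\pi)-I(U).$$

For $x\in\mathbb F_2^{2^j}$ and finite $\lambda$, let
$$\nu_x(\lambda)=e^{-\lambda/2}\Pr(\Lambda_\pi=\lambda\mid x).$$
Write $\nu_S$ for the average of $\nu_x$ over a set $S$. Write $\|\nu\|=\sum_\lambda|\nu(\lambda)|$ and $\hat\nu(t)=\sum_\lambda\nu(\lambda)e^{\mathrm it\lambda}$.

Split $x$ into its $a$-blocks $x_1,\dots,x_n$. By (6), $\Lambda_\pi$ is a sum of $n$ terms from a fixed finite set. So, as in the compact representations of [7], all the measures $\nu_x$ are supported on one set of $n^{O(1)}$ points.

Given $x$, the $n$ terms are independent. Therefore $\hat\nu_x(t)=\prod_i\phi_t(x_i)$, where
$$\phi_t(\xi)=\mathbf E\big[e^{(\mathrm it-1/2)\Lambda_{0^a}}\mid\xi\big]=\sum_{s\in\mathbb F_2^M}c_s(t)(-1)^{s\cdot\xi}$$
and infinite ratios contribute zero. For any linear code $C$ it follows that
$$\hat\nu_{x+C}(t)=\sum_{s=(s_1,\dots,s_n)\in C^\perp}(-1)^{s\cdot x}\prod_{i=1}^nc_{s_i}(t).\tag{9}$$

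Let $\Phi(t)=\sum_y\sqrt{V(y|0)V(y|1)}\,e^{\mathrm itL(y)}$, summed over the outputs of $V$ with finite $L(y)$. The average of $\phi_t$ is $\Phi(t)$ over the words of even weight and $\overline{\Phi(t)}$ over those of odd weight. Thus
$$c_{\mathbf0}=\operatorname{Re}\Phi,\qquad c_{\mathbf1}=\mathrm i\operatorname{Im}\Phi,\qquad|c_{\mathbf0}|^2+|c_{\mathbf1}|^2\le z^2.\tag{10}$$

**Lemma 3.** *For $n\ge4$ we have $Z(U)=z^n$ and*
$$\eta=\int_{-\infty}^\infty w(t)\,(\operatorname{Im}\Phi(t))^n\,dt,\qquad w(t)=\frac1{(1+4t^2)\cosh(\pi t)\ln2},\tag{11}$$
*where $\pi$ in $\cosh(\pi t)$ is the usual constant. Moreover:*

1. *If $W$ is generic, then $\eta=\kappa z^n$, where $\kappa\le1$ and $\kappa=N^{-o(1)}$.*
2. *If $W$ has two outputs and is not a binary symmetric channel (BSC), then $\lim\eta^{1/n}\ge z/\sqrt{2M+2}$.*

*Proof.* By (9) and (10), the average of $\hat\nu_x$ over all $x$ is $(\operatorname{Re}\Phi)^n$. Since $4\mid n$, its average over $\mathcal E$ is $(\operatorname{Re}\Phi)^n+(\operatorname{Im}\Phi)^n$. Taking $t=0$ gives $Z(U)=z^n$.

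By (1), both averaged measures $\nu$ are even functions. The corresponding value of $H$ is $\sum_\lambda f(\lambda)\nu(\lambda)$, where $f(\lambda)=e^{\lambda/2}\log_2(1+e^{-\lambda})$. The Mellin integral
$$\int_0^\infty v^{s-1}\ln(1+v)\,dv=\frac{\pi}{s\sin\pi s},$$
taken on the line $\operatorname{Re}s=-1/2$, gives by Fourier inversion
$$\tfrac12\big(f(\lambda)+f(-\lambda)\big)=\int w(t)e^{\mathrm it\lambda}dt.$$
This proves (11). Taking $\lambda=0$ shows that $w$ is a probability density. As $w>0$ and $\Phi$ is continuous, we have $\eta\le z^n$ and $\eta^{1/n}\to\sup_t|\operatorname{Im}\Phi(t)|$.

Write $\operatorname{Im}\Phi(t)=\sum_i\beta_i\sin(t\lambda_i)$. Here the $\lambda_i$ are the distinct finite values of $L$ for $V$, and the positive numbers $\beta_i$ sum to $z$. If $W$ is generic, Kronecker's theorem lets all the sines approach 1 simultaneously. The supremum is then $z$, which proves part 1.

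In part 2, $D$ takes two values $d_0>0>-d_1$ with $d_0\ne d_1$. The numbers $d_0^id_1^{M-i}$ are distinct. So there are at most $M+1$ values $\lambda_i$, and their absolute values are distinct and nonzero. The mean square of $\operatorname{Im}\Phi$ over the real line is therefore $\frac12\sum_i\beta_i^2\ge z^2/(2M+2)$. ∎

If the LRP of $W$ is symmetric, then $\operatorname{Im}\Phi=0$ and there is no loss.

### 3.2 Effect of the Other Parity Checks

The frozen bits may impose further checks on a block. The next lemma shows that their effect is much smaller than $\eta$.

**Lemma 4.** *Let $W$ be generic and let $a$ be sufficiently large. For every fixed $b$, uniformly over the even cosets $S$ of $K$,*
$$\|\nu_S-\nu_{\mathcal E}\|\le z^nN^{-\Omega(1)},\qquad\frac1{|S|}\sum_{x\in S}\|\nu_x\|^2\le z^nN^{-\Omega(1)}.\tag{12}$$

*Proof.* We first show that $\mathbf E\phi_0(\xi)^2<z$ for uniform $\xi$ when $a$ is large. In this part the asymptotics are in $a$.

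Let $d=\tanh(\Lambda_{0^a}/2)$. It is a product of $M$ factors $(-1)^{\xi_i}D(y_i)$, each with conditional mean $\chi=\chi(W)$ for either value of $\xi_i$. No factor equals $-1$, so $d$ is bounded away from $-1$ independently of $a$. Consequently
$$e^{-\Lambda_{0^a}/2}=\sqrt{(1-d)/(1+d)}=1-d+O(d^2),$$
and Jensen's inequality gives
$$\mathbf E(\phi_0-1)^2=O\big(\chi^{2M}+(\mathbf ED^4)^M\big)=o(\chi^M).$$
Here $\mathbf ED^4<\chi$, because a generic channel has an output with $0<|D|<1$. Since $\mathbf E\phi_0=z$ and $1-z\ge\chi^M/2$, we obtain $\mathbf E\phi_0^2=2z-1+o(\chi^M)<z$.

Now fix such an $a$, also with $Mz^2\ge2$. The code $K^\perp=\mathrm{RM}(b-1,j)$ has $2^{o(n)}$ words, and $\|\nu_x\|=\prod_i\phi_0(x_i)$. The second expression in (12) is thus at most $|K^\perp|(\mathbf E\phi_0^2)^n$, which proves the second bound.

The function $\phi_t$ is invariant under permutations of the coordinates, and $\sum_s|c_s|^2\le\mathbf E\phi_0^2<1$. Each $s\ne\mathbf0,\mathbf1$ has at least $M$ rearrangements, so $|c_s|\le M^{-1/2}\le z/\sqrt2$. By (10), for each $t$ one of $|c_{\mathbf0}|,|c_{\mathbf1}|$ is also at most $z/\sqrt2$, and the other is at most $z$.

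The code $K^\perp$ contains the all-one word and has minimum distance $2^{j-b+1}$. Each of its nonconstant words therefore has at least $2^{1-b}n$ parts different from $\mathbf0$, and at least as many different from $\mathbf1$. Its term in (9) has modulus at most $z^n2^{-n/2^b}$. On an even coset, the two constant words contribute exactly $\hat\nu_{\mathcal E}$. Hence
$$\sup_t|\hat\nu_S(t)-\hat\nu_{\mathcal E}(t)|\le z^n2^{-n/2^b+o(n)}.$$
Each coefficient of a trigonometric sum is bounded by the supremum of the sum. There are $n^{O(1)}$ coefficients, so the first bound follows. ∎

## 4 Decoding Errors of Linear Polar Codes

### 4.1 Arbitrary Decoders near Capacity

**Theorem 1.** *Let $W$ be generic, let $0<\delta<1$, and let $k$ be sufficiently large. Suppose that*
$$|\mathcal A|\ge(I(W)-N^{-\delta})N\qquad\text{and}\qquad Z(W_\alpha)\le N^{-\delta}\ \text{ for all }\alpha\in\mathcal A.$$
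*Then, for the zero frozen vector and for every other even one, no decoder recovers the message with probability greater than $2^{-\sqrt N}$.*

*Proof.* By (2) and the conservation of capacity,
$$\sum_{\alpha\notin\mathcal A}I(W_\alpha)\le2N^{1-\delta}.\tag{13}$$
Choose $a$ so that Lemma 4 applies and (8) holds with $\varepsilon=\delta/10$. Choose $b$ so that (7) holds with $\varepsilon=\delta/20$. Let $N'=N/2^j$ be the number of $j$-blocks. By Lemma 3, $N'\eta\ge N^{1-\delta/8}$.

Reveal to the decoder all bits whose prefix of length $j$ precedes $\pi$. Put $I_*=\sum_{\gamma\ge\pi}I(W_\gamma)$, summed over $\gamma\in\{0,1\}^j$. By (13), the number of information bits that remain unknown is at least $N'I_*-2N^{1-\delta}$.

Consider a $j$-block whose $a$-blocks have inputs $x_i$, parities $v_i$ and outputs $y_i$. The revealed bits determine $(v_i)_i$ up to complementation. They therefore determine the distribution
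$$Q(y)=\tfrac12\prod_iV(y_i|v_i)+\tfrac12\prod_iV(y_i|v_i+1).$$
The information density of the block is
$$\log_2\frac{W^{2^j}(y|x)}{Q(y)}=\sum_{i=1}^n\log_2\frac{W^M(y_i|x_i)}{V(y_i|v_i)}+1-\log_2(1+e^{-\Lambda_\pi}).\tag{14}$$
Its absolute value is $O(2^j)$. For uniform $x$, its mean is $I_*$ by the chain rule.

Suppose instead that $x$ is uniform on an even coset $S$. Each $x_i$ is still uniform, because the minimum distance of $K^\perp$ exceeds $M$. So the mean of the sum in (14) is unchanged. The last logarithm has mean $\sum_\lambda f(\lambda)\nu_S(\lambda)$, where $f$ is the bounded function in the proof of Lemma 3. By Lemmas 3 and 4, this mean is at least $H(W_\pi)+\eta/2$. Thus (14) has mean at most $I_*-\eta/2$.

Let $h=\lfloor\delta k/5\rfloor$. Consider the indices $\gamma1^{h-j}\sigma$, where $\gamma\in\{0,1\}^j$ has at most $j-b$ zeros and $\sigma\in\{0,1\}^{k-h}$. By (7), each has
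$$Z\le N\exp(-2^{h-j}N^{-\delta/20})\le1/2.$$
By (13), at most $4N^{1-\delta}$ of them are frozen.

The information bits among them add one word $\psi(q)\in K$ to every $j$-block of the $h$-block $q$. The family $(\psi(q))_q$ is uniform on a subspace of $K^{2^{k-h}}$ of codimension at most $4N^{1-\delta}$. Fix a basis of $K$ and choose a maximal set of independent coordinates of this subspace. This shows that the words $\psi(q)$ are independent and uniform outside a set of at most $4N^{1-\delta}$ exceptional $h$-blocks.

Condition on all other bits, and let $\imath$ be the sum of (14) over all $j$-blocks. The exceptional $h$-blocks contribute $O(N^{1-4\delta/5})=o(N'\eta)$. The other $h$-blocks contribute independent terms of size $O(2^h)$, and each of their $j$-blocks is uniform on an even coset. With $\imath_0=N'(I_*-\eta/3)$, Hoeffding's inequality gives
$$\Pr(\imath>\imath_0)\le\exp\Big(-\Omega\Big(\frac{(N'\eta)^2}{N2^h}\Big)\Big)\le\exp(-\Omega(N^{0.55})).$$

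We finish with the usual change of measure (cf. [12]). On the event $\imath\le\imath_0$, the likelihood of the output is at most $2^{\imath_0}$ times the product of the distributions $Q$. Given the revealed bits, this product does not depend on the message, and the decoding regions are disjoint. Summing over them,
$$\Pr(\text{success},\ \imath\le\imath_0)\le2^{\imath_0-N'I_*+2N^{1-\delta}}\le2^{-N'\eta/4}.$$
The two bounds add up to less than $2^{-\sqrt N}$. ∎

For each $0<\beta<1/2$, the set $\{\alpha:Z(W_\alpha)\le2^{-N^\beta}\}$ has a polynomially small gap to capacity [9], so Theorem 1 applies to it. With a random frozen vector, the same set gives SC error probability at most $N2^{-N^\beta}$.

### 4.2 A Synthetic Channel That Loses Its Reliability

At a fixed rate, the loss $\eta$ is far below the gap to capacity. We shall amplify it along one branch of the polarization tree.

**Lemma 5.** *Let $0<g\le1/64$, and let $P,P'$ be BIDMCs with $Z(P)\le1/2$ and $I(P')\ge I(P)+g$. There is a word $\tau$ of length $O(\log(1/g))$, with an absolute implied constant, such that*
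$$Z(P'_\tau)\le2^{-1/g},\qquad g^6\le Z(P_\tau)\le1-g^6.$$

*Proof.* Take $\ell$ from Lemma 1. Call a word $\sigma$ of length at most $\ell$ *weak* if $1-Z(P_\sigma)\le g^3$ and no proper prefix of $\sigma$ satisfies this inequality. The empty word is not weak. So (3) gives $1-Z(P_\sigma)\ge g^6$ for every weak $\sigma$.

Suppose that some weak $\sigma$ has $I(P'_\sigma)\ge g/8$. Then $1-Z(P'_\sigma)\ge g/16$ by (2). Take $\tau=\sigma1^s$ with $1/(4g^3)<2^s\le1/(2g^3)$. This gives
$$Z(P'_\tau)\le e^{-1/(64g^2)}\le2^{-1/g},\qquad 1/2\le Z(P_\tau)\le1-g^6.$$

Otherwise, call $\tau\in\{0,1\}^\ell$ *good* if $Z(P'_\tau)\le2^{-1/g}$. A good word has $I(P'_\tau)\ge1/2$. By conservation of capacity, at most a fraction $g/4$ of the extensions of any weak word are good. The good words with no weak prefix thus form a fraction at least $I(P)+g/2$ of all words.

Since $I(P_\tau)$ has average $I(P)$, one of these words satisfies
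$$I(P_\tau)\le\frac{I(P)}{I(P)+g/2}\le1-g/2.$$
For this word, $g/2\le Z(P_\tau)<1-g^3$. ∎

In the rest of this subsection $W$ is generic and $a$ is as in Lemma 4. Choose the integer $r>0$ with
$$\kappa/4<2^rz^n\le\kappa/2,\tag{15}$$
and put $P=U_{0^r}$ and $P'=W_{\pi0^r}$. Then $Z(P)\le1/2$.

By (2) and (3), we have $H(U_{0^{i+1}})\ge2H(U_{0^i})-4^iz^{2n}$, while $H(P')\le2^rH(W_\pi)$. Hence
$$I(P')-I(P)\ge2^r\eta-4^rz^{2n}/2\ge\kappa^2/6.$$
Apply Lemma 5 with $g=\kappa^2/k^2=N^{-o(1)}$. It gives a word $\tau$ of length $\ell=o(k)$. Put $\omega=\pi0^r\tau$ and $m=j+r+\ell$. Then
$$Z(W_\omega)\le2^{-k^2},\qquad g^6\le Z(P_\tau)\le1-g^6.\tag{16}$$
Thus $W_\omega$ is very reliable, whereas its counterpart $P_\tau$ for independent even blocks is not.

**Lemma 6.**

1. *There is $T=o(k)$ such that, with probability at least $1-1/N$, one of $2^r$ independent signed ratios of $U$ has absolute value at most $T$.*
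2. *There is $\lambda$ with $N^{-o(1)}\le\lambda\le o(k)$ such that the signed ratio of $P_\tau$ lies in each of the two intervals $\pm[\lambda,(1+1/k)\lambda]$ with probability at least $N^{-o(1)}$.*

*Proof.* Weight the law of the signed ratio of $V$ by $e^{-\Lambda/2}/z$. By (1), the result is a symmetric probability law with finite support, and it is not concentrated at 0. Fix a small $\varepsilon>0$. By Cramér's theorem, a sum of $n-1$ independent samples from this law lies in $(\varepsilon n/2,3\varepsilon n/4)$ with probability at least $e^{-O(\varepsilon^2)n}$.

For $x$ uniform on $\mathcal E$, the first $n-1$ terms of $\Lambda_\pi$ are independent signed ratios of $V$. Removing the weights, their sum lies in that interval with probability at least $z^{n-1}e^{(\varepsilon/4-O(\varepsilon^2))n}$. Given these terms, the last term is finite, and hence bounded, with probability $\Omega(1)$. Therefore
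$$\Pr(|\Lambda_\pi|\le\varepsilon n)\ge z^ne^{\varepsilon n/8}.$$
By (15), all $2^r$ copies miss this event with probability at most $\exp(-e^{\varepsilon n/9})$. Letting $\varepsilon$ tend to 0 slowly proves part 1.

The signed ratio of $P_\tau$ is a function $F$ of $2^\ell$ independent signed ratios of $P$, and $F$ is 1-Lipschitz in each of them. By part 1 and (5), each argument exceeds $T$ in absolute value with probability at most $1/N$. Put $\theta=g^6/2$ and $T'=2\ln(2/\theta)=o(k)$. From $Z(P_\tau)=\mathbf E\operatorname{sech}(F/2)$ and (16),
$$\Pr(|F|\le T')\ge\theta,\qquad\Pr(|F|\ge\theta)\ge\theta.$$

Take two independent vectors of arguments. With probability at least $\theta^2/2$, the first gives $|F|\le T'$, the second gives $|F|\ge\theta$, and all entries lie in $[-T,T]$. Pass from the first vector to the second by changing one entry at a time. On this event, the earliest vector with $|F|\ge\theta$ also has $|F|\le T'+2T$.

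All $2^\ell+1$ vectors have the same law, so
$$\Pr(\theta\le|F|\le T'+2T)\ge\theta^22^{-\ell-2}=N^{-o(1)}.$$
Cover $[\theta,T'+2T]$ by $O(k^2)$ intervals of the form $[\lambda,(1+1/k)\lambda]$. One of them contains $|F|$ with probability $N^{-o(1)}$. By (1) and $\lambda=o(k)$, each sign then occurs with probability $N^{-o(1)}$. ∎

In the actual code the $j$-blocks are not independent. The next lemma shows that pairwise independence within cosets of $K$ is enough.

**Lemma 7.** *There is $\theta_0=N^{-o(1)}$ with the following property. Call an input of an $m$-block* active *if, given this input, $\Lambda_\omega$ lies in each of the intervals $\pm[(1-2/k)\lambda,(1+2/k)\lambda]$ with probability at least $\theta_0$. Suppose that, within each $(j+r)$-block of a random input, the $j$-blocks are pairwise independent and uniform on even cosets of $K$. Then the input is active with probability $1-o(1)$.*

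*Proof.* Let $x_q$, $q\in\{0,1\}^r$, be the $j$-blocks of one $(j+r)$-block. By (12) and (15), $\mathbf E\sum_q\|\nu_{x_q}\|^2\le N^{-\Omega(1)}$. By pairwise independence, this also bounds the variance of $\sum_q\nu_{x_q}$ at each of the $n^{O(1)}$ support points.

So, by (12) and Markov's inequality, there is $\varepsilon=N^{-c}$, with a constant $c>0$, such that with probability at least $1-\varepsilon$,
$$\Big\|\sum_q\nu_{x_q}-2^r\nu_{\mathcal E}\Big\|\le\varepsilon,\qquad\sum_q\|\nu_{x_q}\|^2\le\varepsilon.\tag{17}$$
Decreasing $c$, we may also assume that $2^r\|\nu_{\mathcal E}\|^2=2^rz^{2n}\le\varepsilon$.

Fix inputs that satisfy (17). We compare the independent variables $\Lambda_\pi(q)$ with $2^r$ independent signed ratios of $U$. Put $T_0=\frac12\ln(1/\varepsilon)$, and call a value *small* if it is at most $T_0$.

The variable $\Lambda_\pi(q)$ is small with probability at most $e^{T_0/2}\|\nu_{x_q}\|$. In either family, the squares of these probabilities sum to at most $\sqrt\varepsilon$. By Le Cam's coupling [8], this sum bounds the total variation distance between the multiset of small values and a Poisson process of the same intensity. By (17), the two intensities differ by at most $e^{T_0/2}\varepsilon$ in norm. The families can therefore be coupled so that their small values agree, except with probability $O(\sqrt\varepsilon)$.

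Let $\Lambda'$ be the $\boxplus$-sum of the common small values. By Lemma 6 and (5), $|\Lambda'|\le T$ except with probability $1/N$.

In either family, let $\Lambda''$ be the $\boxplus$-sum of the other values. By (5), (15) and (17), $\mathbf Ee^{-\Lambda''}\le e^{-T_0/2}$. So $\Lambda''\ge T_0/4$ except with probability $e^{-T_0/4}$. By (5), both complete $\boxplus$-sums are then within $e^{T-T_0/4}$ of $\Lambda'$.

Thus $\Lambda_{\pi0^r}$ is within $N^{-\Omega(1)}$ of a signed ratio of $P$, except with probability $N^{-\Omega(1)}$.

With probability $1-o(1)$, (17) holds in all the $2^\ell=N^{o(1)}$ blocks of level $j+r$. Given the input, couple these blocks independently. By the Lipschitz property, $\Lambda_\omega$ is within $N^{-\Omega(1)}\le\lambda/k$ of a signed ratio of $P_\tau$, except with probability $N^{-\Omega(1)}$. Part 2 of Lemma 6 completes the proof. ∎

### 4.3 SC Decoding at Fixed Rates

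**Theorem 2.** *Let $W$ be generic and let $k$ be sufficiently large. Suppose that $\mathcal A$ contains every $\alpha$ with $Z(W_\alpha)\le2^{-N^{0.55}}$ and no $\alpha$ with $Z(W_\alpha)>1/2$. Then, for the zero frozen vector and for every other even one, SC decoding succeeds with probability at most $2^{-N^{0.01}}$.*

*In particular, for every fixed $0<R<I(W)$, this bound holds for Arikan's set of rate $R$ at all sufficiently large lengths.*

*Proof.* By (4), only $o(N)$ indices have $Z\le2^{-N^{0.55}}$. By polarization, $(I(W)-o(1))N$ indices have $Z\le1/2$. So the last statement follows from the first.

Choose $a$ and $b$ so that Lemma 4 applies and (7) and (8) hold with $\varepsilon=1/20$. Then $r\le k/20$ and $m\le k/10$. Put $h=\lfloor k/5\rfloor$ and $h'=\lfloor k/50\rfloor$. We use two classes of indices:
$$\gamma\,\gamma'\,1^{h-j-r}\,\sigma\,1^{k-2h},\qquad\sigma\in\{0,1\}^h,\tag{18}$$
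$$\omega\,0^{2h-m}\,1^{k-2h-h'}\,\sigma,\qquad\sigma\in\{0,1\}^{h'}.\tag{19}$$
In (18), $\gamma\in\{0,1\}^j$ has at most $j-b$ zeros and $\gamma'\in\{0,1\}^r$ has at most one zero.

By (7) and (16), in both classes the prefix of length $2h$ has $Z\le1/2$. It is followed by at least $0.58k$ ones. All these indices thus have $Z\le N2^{-N^{0.58}}$ and belong to $\mathcal A$.

*Step 1: most codewords have many active blocks.* Fix a $2h$-block, and index its $h$-blocks by $v\in\{0,1\}^h$. Let $q_1,\dots,q_r$ denote coordinates $j+1,\dots,j+r$ of a position. To a $j$-block inside $v$, the bits of class (18) add the word
$$\psi_0(v)+q_1\psi_1(v)+\dots+q_r\psi_r(v),$$
where all the $\psi_i(v)$ are independent and uniform on $K$.

Condition on all other bits. The first $m$-block of each $v$ satisfies the hypothesis of Lemma 7, and these blocks are independent. Apply Hoeffding's inequality and a union bound. Except with probability $Ne^{-\Omega(2^h)}$, every $2h$-block contains at least $2^h/4$ active $m$-blocks.

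*Step 2: each input of the last $h'$ stages is zero or often negative.* Fix such a codeword. The variables $d_i=\tanh(\Lambda_\omega(i)/2)$ of the $m$-blocks $i$ are independent.

For an active block, we can generate $d_i$ by first *marking* the block with probability $2\theta_0$. A marked block has $d_i=\zeta_i\tanh(\lambda/2)$, where $\zeta_i$ has a fair sign. By concavity of $\tanh$, we have $\big||\zeta_i|-1\big|\le2/k$, and hence $|\mathbf E\zeta_i|\le2/k$. Except with probability $Ne^{-N^{0.1}}$, every $2h$-block contains at least $N^{0.1}$ marked blocks.

Condition on such a marking, and select $k$ marked blocks in each $2h$-block $B$. Condition also on all the unselected $d_i$. Then
$$\prod_{i\subset B}d_i=\rho_B\Pi_B,$$
where $\rho_B$ is fixed and $\Pi_B$ is a product of $k$ independent variables $\zeta_i$. Since $1-\tanh\lambda\ge N^{-o(1)}$, we have
$$|\rho_B|\le(\tanh\lambda)^{N^{0.1}}\le1/N,\qquad1/8\le|\Pi_B|\le8,\qquad|\mathbf E\Pi_B|\le(2/k)^k.$$
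So $2\operatorname{artanh}(\rho_B\Pi_B)$ has absolute value $\Theta(|\rho_B|)$ and mean $O(|\rho_B|/N)$.

For $q\in\{0,1\}^{h'}$, let $S_q$ be the signed ratio of the common prefix of (19) on the $(k-h')$-block $q$. By (6),
$$S_q=\sum_{B\subset q}2\operatorname{artanh}(\rho_B\Pi_B).$$
These sums are independent. Put $s_q^2=\sum_{B\subset q}\rho_B^2$. If $s_q=0$, then $S_q=0$. Otherwise
$$|\mathbf ES_q|=O(s_q/\sqrt N),\qquad\mathbf ES_q^2=\Theta(s_q^2),\qquad\mathbf ES_q^4=O(s_q^4).$$
Hölder's inequality gives $\mathbf E|S_q|=\Omega(s_q)$, so the negative part of $S_q$ has mean $\Omega(s_q)$. By the Cauchy–Schwarz inequality, $\Pr(S_q<0)\ge c_0$ for an absolute constant $c_0>0$.

*Step 3: the decoder fails.* The signed ratios of class (19) are obtained from the $S_q$ by $h'$ stages of the map $(S,S')\mapsto(S\boxplus S',S+S')$. If both outputs of this map are nonnegative, then so are both inputs. It also has at least as many zero outputs as zero inputs.

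Success therefore requires $S_q\ge0$ for every $q$. If at least a quarter of the $s_q$ are nonzero, this has conditional probability at most $(1-c_0)^{2^{h'}/4}$.

Otherwise, at least three quarters of the decisions in class (19) are ties. Success then requires at least three quarters of these $2^{h'}$ uniform information bits to be zero. This event has unconditional probability $e^{-\Omega(2^{h'})}$.

Adding the exceptional probabilities, the probability of success is at most $\exp(-\Omega(N^{1/50}))$. ∎

### 4.4 Channels with Two Outputs

If we ask only for some bad frozen vector, genericity is not needed for channels with two outputs.

**Theorem 3.** *Let $W$ have two outputs, and let $0<R<I(W)<1$. For Arikan's set of rate $R$, the maximum of the SC block error probability over all frozen vectors tends to 0 if $W$ is a BSC, and tends to 1 otherwise.*

*Proof.* The first case is [1, Theorem 4]. Suppose that $W$ is not a BSC, and fix a small $\varepsilon>0$. We have $n<4k/(M\log_2(1/\chi(W)))$. So part 2 of Lemma 3 gives $\eta\ge N^{-\varepsilon}$ once $a$ is a sufficiently large constant.

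Apply Lemma 5 with $P=U$, $P'=W_\pi$ and $g=N^{-\varepsilon}$, and now put $\omega=\pi\tau$. For small enough $\varepsilon$, its length $m$ is at most $k/10$, and by (2),
$$Z(W_\omega)\le2^{-N^\varepsilon},\qquad\chi(U_\tau)\le1-g^{12}\le1-N^{-1/10}.$$
As before, the indices (19) belong to $\mathcal A$.

Choose a uniformly random even frozen vector. The $j$-blocks are then independent and uniform on $\mathcal E$. Hence the channel from $u_{\pi\sigma'}$ to the output and the earlier bits is $U_{\sigma'}$.

By (3), $\chi(U_{\tau0^{2h-m}})\le\exp(-N^{1/5}/4)$. By (2) and (3), each index in (19) therefore sees a channel of capacity at most $2N\exp(-N^{1/5}/4)$. By Pinsker's inequality, its bit is within total variation distance $o(1/N)$ of a fair bit independent of the output and the earlier bits.

All $2^{h'}$ decisions are thus correct with probability at most $2^{-2^{h'}}+o(1)$. Some frozen vector does no better than this average. ∎

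## 5 Conclusions

On almost every finite-output BIDMC, the reliabilities of the synthetic channels do not by themselves determine whether a long polar code works. Setting the first $O(N/\log N)$ frozen bits to zero selects one sub-channel of an RSC, and formula (11) expresses the resulting loss through the asymmetry of the LRP. Whatever the other frozen values are, SC decoding with Arikan's information set then fails at every fixed rate $0<R<I(W)$. Under the reliability and gap conditions of Theorem 1, every decoder fails.

The proofs need very large lengths and give no estimate at practical ones. They do not cover every asymmetric channel, maximum likelihood decoding at a fixed rate, or information sets redesigned for a prescribed frozen vector. It would be interesting to know whether such a redesign can restore a polynomial gap to capacity for linear polar codes.

## References

[1] E. Arikan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009. arXiv:0807.3917.

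[2] E. Arikan and E. Telatar, "On the rate of channel polarization," *Proc. IEEE ISIT*, 2009.

[3] R. A. Chou and M. R. Bloch, "Using deterministic decisions for low-entropy bits in the encoding and decoding of polar codes," *Proc. Allerton Conference*, 2015.

[4] E. En Gad, Y. Li, J. Kliewer, M. Langberg, A. Jiang and J. Bruck, "Asymmetric error correction and flash-memory rewriting using polar codes," arXiv:1410.3542.

[5] V. Guruswami and P. Xia, "Polar codes: Speed of polarization and polynomial gap to capacity," *IEEE Trans. Inf. Theory*, vol. 61, 2015. arXiv:1304.4321.

[6] J. Honda and H. Yamamoto, "Polar coding without alphabet extension for asymmetric models," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] Y. Jiao, X. Cheng, Y. Tang and M. Xu, "On the Arikan transformations of binary-input discrete memoryless channels," arXiv:2510.22896.

[8] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, vol. 10, 1960.

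[9] M. Mondelli, S. H. Hassani and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, vol. 62, 2016. Numbering as in arXiv:1501.02444.

[10] M. Mondelli, S. H. Hassani and R. Urbanke, "How to achieve the capacity of asymmetric channels," arXiv:1406.7373.

[11] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

[12] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[13] C.-C. Wang, S. R. Kulkarni and H. V. Poor, "Density evolution for asymmetric memoryless channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] K. Zsigmondy, "Zur Theorie der Potenzreste," *Monatsh. Math. Phys.*, vol. 3, 1892.
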